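\documentclass{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}
\newcommand{\ete}{\epsilon_{\mathrm{te}}}
\newcommand{\xt}{\tilde x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Adversarial training can hurt the robust accuracy of\\ neural networks at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clarysse, H\"orrmann and Yang proved that adversarial training against directed attacks increases the robust error of the linear max-margin classifier when there are fewer samples than dimensions. We show, in their data model, that the phenomenon needs neither linearity nor scarce data. For $n$ up to about $2d$, their error formula is a lower bound for adversarially trained two-layer networks of any width, monotone activation, monotone loss and weight decay. For wide max-margin ReLU networks, the harm persists at arbitrarily large $n/d$. Standard training reaches zero robust error from $O(d)$ samples, whereas a label-preserving training budget close to its maximum leaves a robust error of nearly $1/4$ or more. Linear models behave differently: for gradient descent on the logistic loss, the effect changes sign at $n=2(d-1)$. We also prove their conjecture on the max-$\ell_1$-margin classifier.
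\end{abstract}

\section{Introduction}

Adversarial training \cite{madry} fits a model to worst-case perturbations of its training inputs, and it is the usual way to lower the robust error. Clarysse, H\"orrmann and Yang \cite{chy} showed that it can have the opposite effect. They study \emph{directed attacks}, such as masks or blur, which weaken the evidence for the true class without changing the class. In a Gaussian model of these attacks, their main theorem says that the robust error grows strictly with the training budget.

That theorem concerns one classifier, the linear max-$\ell_2$-margin solution, and one regime, $n<d-1$. For neural networks, for early stopping and for larger samples, the evidence in \cite{chy} is experimental. One might therefore suspect that the harm comes from linear interpolation of a few points, and that a richer model, regularization or a large ratio $n/d$ would remove it. We prove that none of these is a general remedy. In particular,
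\begin{center}
\emph{a ReLU network can be perfectly robust after standard training and far from robust\\ after adversarial training, however large $n/d$ is.}
\end{center}
Our contributions are the following.
\begin{itemize}
\item Up to the threshold $n=2(d-1)$, the error formula of \cite{chy} bounds from below the robust error of every local minimizer of a weight-decayed adversarial loss over two-layer networks. For ReLU networks, the gap to standard training can approach $1/2$ (Theorem~\ref{thm:small}).
\item For wide max-margin ReLU networks there is no such threshold. The number of samples that adversarial training needs exceeds that of standard training by an unbounded factor, even in fixed dimension (Theorem~\ref{thm:large}).
\item For linear models, the threshold is sharp: adversarial training hurts below it and helps above it (Theorem~\ref{thm:linear}). The harm extends to all max-$\ell_q$-margin classifiers, $1\le q<\infty$, including the case $q=1$ conjectured in \cite{chy} (Proposition~\ref{prop:lq}).
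\end{itemize}

\section{Robust classification}

We first fix the notions of error, attack and training.

\paragraph{Robust error}
A function $f:\R^d\to\R$ predicts $+1$ where $f\ge0$ and $-1$ elsewhere. Given perturbation sets $T(x;\epsilon)$, its robust error $\Err(f)$ is the probability, over a test pair $(x,y)$, that some point of $T(x;\ete)$ receives a prediction other than $y$.

\paragraph{Directed attacks}
The first coordinate will carry the signal. As in \cite[Equation (3)]{chy}, we take
\[
T(x;\epsilon)=\{x+\beta e_1:\ |\beta|\le\epsilon\}.
\]

\paragraph{Adversarial training}
The robust margin of a training pair is $\mathcal M_i(f)=\min_{x'\in T(x_i;\etr)}y_if(x')$. Adversarial training minimizes a non-increasing function of these margins, possibly with a penalty. The inner minimum is exact throughout. Standard training is the case $\etr=0$.

\section{Theoretical results}

\subsection{Setting}

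\paragraph{Data model}
We keep the model of \cite{chy}. Let $d\ge3$ and $p=d-1$. The label $y$ is uniform on $\{\pm1\}$ and $x=(yr/2,\xt)$, where the noise $\xt\sim\mathcal N(0,\sigma^2I_p)$ is independent of $y$. We observe $n$ independent pairs. Both budgets lie in $[0,r/2)$, so all attacks preserve the label. The signal left by the training and test attacks is
\[
\mu=r/2-\etr,\qquad \nu=r/2-\ete .
\]
Put $z_i=y_i\xt_i$ and $v_i=(\mu,z_i)$. The perturbed point closest to the true boundary is $x_i'=y_iv_i$. The \emph{noise margin} is
\[
\gamma=\max_{\|w\|\le1}\min_i\ip w{z_i}\ \ge 0 .
\]
Unmarked norms are Euclidean, $s_+=\max(s,0)$, and $\Phi$ is the standard normal distribution function. In this notation, \cite[Theorem 3.1]{chy} states that for $n<d-1$ the linear robust max-$\ell_2$-margin classifier has robust error $\Phi(-\mu\nu/(\sigma\gamma))$. It also derives a gap estimate from bounds on $\gamma$.

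\paragraph{Two-layer networks}
Let $f(x)=b_0+\sum_{j=1}^mc_j\phi(\ip{u_j}x+b_j)$, with $\phi$ continuous and non-decreasing. We consider objectives
\begin{equation}\label{eq:obj}
\Lambda\big(\mathcal M_1(f),\dots,\mathcal M_n(f)\big)+\lambda_{\rm wd}\sum_j\|u_j\|^2+\Omega(c,b),\qquad\lambda_{\rm wd}>0 .
\end{equation}
Here $\Lambda$ is non-increasing in each argument and $\Omega$ is arbitrary. Both may take the value $+\infty$, and local minimizers are required to have a finite objective. We also consider stochastic gradient descent on the hidden weights, started at $u_j=0$, with the $c_j$ held fixed:
\begin{equation}\label{eq:sgd}
u_j\leftarrow(1-\eta_t\lambda_{\rm wd})u_j-\eta_t\sum_{i\in B_t}\ell'(y_if(x_i'))\,\phi'(\ip{u_j}{x_i'}+b_j)\,c_jv_i .
\end{equation}
The batches $B_t$ and the steps $\eta_t\ge0$ are arbitrary, subject to $0\le\eta_t\lambda_{\rm wd}\le1$, and $\ell'\le0\le\phi'$. Lemma~\ref{lem:cone} shows that $x_i'$ is an exact adversarial example at every step. Linear classifiers are the case $m=1$, $\phi(s)=s$.

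\paragraph{Robust max-margin network}
For $\phi(s)=s_+$, no biases and $m\ge2$, a \emph{robust max-margin network} is a global solution of
\begin{equation}\label{eq:mm}
\min\ \tfrac12\sum_j\big(c_j^2+\|u_j\|^2\big)\quad\text{subject to}\quad\mathcal M_i(f)\ge1\ \text{ for all } i .
\end{equation}
This is a case of \eqref{eq:obj}, and it is the counterpart for networks of the classifier in \cite{chy}. By homogeneity, it amounts to minimizing the \emph{cost} $\sum_j|c_j|\|u_j\|$. It is always feasible, because $f(x)=x_1/\mu$ uses two neurons and has cost $2/\mu$.

\subsection{Main results}

We begin with sample sizes comparable to the dimension or smaller. Set $R=2\sigma(1+\sqrt{d/n})$.

\begin{theorem}\label{thm:small}
\leavevmode
\begin{enumerate}
\item If $\gamma>0$, every local minimizer of \eqref{eq:obj} and every iterate of \eqref{eq:sgd} satisfies
\begin{equation}\label{eq:barrier}
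\Err(f)\ \ge\ \Phi\Big(-\frac{(r/2-\etr)(r/2-\ete)}{\sigma\gamma}\Big).
\end{equation}
The linear robust max-$\ell_2$-margin classifier attains equality.
\item For all $n$ and $d$, with probability at least $1-6e^{-n/8}$, every robust max-margin network with $\mu\ge3R$ satisfies
\[
\Err(f)\le\exp\Big(-\frac12\Big(\frac{\mu\nu}{8\sigma R}-1\Big)_+^2\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:small}. The condition $\gamma>0$ is classical. By \cite{wendel,cover},
\begin{equation}\label{eq:wendel}
\Prob(\gamma>0)=\Prob\big(\mathrm{Bin}(n-1,\tfrac12)\le d-2\big).
\end{equation}
This equals $1$ for $n\le d-1$ and $1/2$ for $n=2(d-1)$. If $n,d\to\infty$ with $n/d\to\alpha$, it tends to $1$ for $\alpha<2$ and to $0$ for $\alpha>2$. For $0<\alpha<2$, moreover, $\gamma/\sigma$ converges in probability to the solution $\kappa>0$ of $\alpha\,\EE(\kappa+\mathsf g)_+^2=1$, where $\mathsf g$ is standard normal \cite{gardner,stojnic}.

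The bound \eqref{eq:barrier} is strictly increasing in $\etr$. Hence, for every $\etr>0$, each of these networks is strictly worse than the linear max-margin classifier from \emph{standard} training. The gap is at least
\[
\Phi\big(r\nu/(2\sigma\gamma)\big)-\Phi\big(\mu\nu/(\sigma\gamma)\big),
\]
whatever the width, loss, weight decay or stopping time. The second statement allows a comparison within one architecture. Let $n/d\to\alpha\in(0,2)$, $\nu/\sigma\to0$ and $r\nu/\sigma^2\to\infty$. Then the robust error of the max-margin network tends to $0$ for $\etr=0$, and is at least $1/2-o(1)$ for $\etr=\ete$.

Beyond $n=2(d-1)$ the noise is typically not linearly separable, and \eqref{eq:barrier} is no longer available. Our main result is that networks are harmed nonetheless.

\begin{theorem}\label{thm:large}
Each statement holds simultaneously for all robust max-margin networks of width $m\ge\max(n,2)$ and all budgets that meet its conditions.
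\begin{enumerate}
\item If $n\ge400d$, then with probability at least $1-8e^{-n/480}$ we have $\Err(f)=0$ whenever $\mu\ge4\sigma$. In particular, if $r\ge8\sigma$, standard training has zero robust error for every $\ete<r/2$.
\item There are absolute constants $c,C>0$ such that, if $n\ge2$ and $d\ge C\log n$, then with probability at least $1-1/n$,
\[
\mu\le\frac{c\,\sigma}{\sqrt n\,\log^2n}\quad\Longrightarrow\quad\Err(f)>0 .
\]
\item For every $\delta\in(0,1/4)$ there is $n_0(\delta)$ such that, for all $n\ge n_0$ and all $d\ge3$, with probability at least $1-\delta$,
\[
\mu\max(\mu,\nu)\le\frac{\sigma^2}{(nd)^{40}}\quad\Longrightarrow\quad\Err(f)\ge\frac14-\delta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:large}. To interpret the theorem, fix $d$ and $r\ge8\sigma$, and let adversarial training use the test budget $\epsilon$. Standard training needs $O(d+\log(1/\delta))$ samples for zero robust error, uniformly in $\epsilon$. Adversarial training has error at least $1/4-\delta$ for every sample size in the range
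\[
n_0\le n\le\frac1d\Big(\frac{2\sigma}{r-2\epsilon}\Big)^{1/20},
\]
and the upper end is unbounded as $\epsilon\to r/2$. We have not optimized this exponent. The second statement shows that, for $d\gtrsim\log n$, adversarial training remains strictly worse up to $n\approx\sigma^2/(r-2\epsilon)^2$, ignoring logarithms.

Theorem~\ref{thm:large} has no linear counterpart. Let $\theta_t$ be gradient descent on the mean adversarial logistic loss of a linear classifier, with $\theta_0=0$ and constant step $0<\eta\le4/\max_i\|x_i\|^2$. At $\theta_0$, where all attacks tie, we use $x_i'$.

\begin{theorem}\label{thm:linear}
Almost surely, the following holds as $t\to\infty$.
\begin{enumerate}
\item If $\gamma>0$, then $\Err(\theta_t)\to\Phi(-\mu\nu/(\sigma\gamma))$.
\item If $\gamma=0$, then $\sum_ie^{-\ip w{z_i}}$ has a unique minimizer $w^\star\ne0$, and
\[
\Err(\theta_t)=\Phi\Big(-(1+o(1))\frac{\nu\log t}{\mu\,\sigma\|w^\star\|}\Big).
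\]
\end{enumerate}
Thus, for any two training budgets and all large $t$, the larger budget is strictly worse if $\gamma>0$ and strictly better if $\gamma=0$. The probability of the first case is \eqref{eq:wendel}.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. The quantity $\mu$ moves from the numerator to the denominator at $n=2(d-1)$. This gives a provable instance, in the model of \cite{chy}, of the crossover seen in their experiments. Above the threshold both errors tend to zero, so the benefit is one of speed.

\subsection{Proof idea}

For Theorem~\ref{thm:small}, weight decay forces every hidden weight, up to sign, into the cone spanned by the $v_i$. For such a network, a signal of size $\nu$ is worth no more than a shift of the noise of length $\mu\nu/\gamma$. No classifier detects that shift better than the Neyman--Pearson test, whose error is \eqref{eq:barrier}.

For Theorem~\ref{thm:large}, a small $\mu$ makes it cheaper to memorize the noise than to use the signal. This alone does not give a large error. The memorizing part could vanish on almost all fresh inputs and leave the decision to a faint signal term. We exclude this by parity. The odd part of a ReLU network is linear, so it cannot hide on a small set, and it suffices to show that it has a noise component.

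Suppose it has none. Then the noise is memorized by an even network. The best even network is unaffected by the sign changes $\xt_i\mapsto-\xt_i$, and it can be given a linear term at no extra cost. The random signs make this term correlate with the dual solution. The random lengths $\|\xt_i\|$ make the optimal cost smooth enough to turn the correlation into a saving. Hence no even network is optimal.

\subsection{Generality of the results}

\paragraph{Other interpolators}
It is conjectured in \cite[Section 3.4]{chy} that other interpolators suffer in the same way, and that the robust max-$\ell_1$-margin classifier can be misled although the ground truth is sparse. Let $\gamma_q=\max_{\|w\|_q\le1}\min_i\ip w{z_i}$, attained at $\hat w_q$, and let $\hat\theta_q$ maximize $\min_i\mathcal M_i$ over linear classifiers with $\|\theta\|_q\le1$.

\begin{proposition}\label{prop:lq}
Suppose $\gamma>0$. For $1<q<\infty$,
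\[
\Err(\hat\theta_q)=\Phi\Big(-\frac{\nu\,(\mu/\gamma_q)^{1/(q-1)}}{\sigma\|\hat w_q\|_2}\Big),
\]
which is strictly increasing in $\etr$. For $q=1$, the robust error is $0$ if $\mu>\gamma_1$ and $1/2$ if $\mu<\gamma_1$. Moreover, $\gamma_1\ge\gamma/\sqrt p$, and $\gamma_1\le\sigma\sqrt{2\log(2p/\delta)/n}$ outside an event of probability $\delta$.
\end{proposition}

So whenever $r/2>\gamma_1>0$, a large enough label-preserving budget turns a perfect max-$\ell_1$-margin classifier into a coin toss.

\paragraph{Scope}
The results on ReLU networks concern solutions of \eqref{eq:mm}. We do not claim that gradient descent from a random start finds them, or that their error is monotone in $\etr$. We also do not treat the $\ell_1$-ball attacks of \cite[Corollary 3.2]{chy}.

\section{Related work}

\paragraph{Harm from adversarial training}
The closest work is \cite{chy}, from which we take the model and the linear error formula. Extending that formula from $n<d-1$ to $\gamma>0$ is immediate from their Lemma A.1. What is new in Theorem~\ref{thm:small} is that the formula bounds a whole class of nonlinear learners. Raghunathan et al.\ \cite{raghunathan} show that label-preserving perturbations can raise the \emph{standard} error. Li and Li \cite{lili} prove that adversarial training \emph{improves} the robustness of two-layer networks in a model with robust and non-robust features.

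\paragraph{Linear models}
Exact asymptotics of adversarial training in the proportional regime are derived in \cite{javanmard,taheri,tanner,vilucchio}. The last two works cover structured and label-preserving attacks, respectively. Theorem~\ref{thm:linear} builds on the implicit bias results of \cite{soudry}. Its second case follows the idea in \cite{ji} that the iterates converge on the non-separable part of the data. That adversarial training can speed up margin maximization is known from \cite{charles,lifang}.

\paragraph{Max-margin networks}
For standard training, problem \eqref{eq:mm} describes the limit of vanishing weight decay \cite{wei} and, under further assumptions, of infinite-width gradient flow \cite{chizat}. Glasgow et al.\ \cite{glasgow} show that max-margin classifiers fail below a signal-to-noise threshold in high-dimensional models without an adversary. We use the convex duality of two-layer networks \cite{bach,ergen}, the splitting of a ReLU network into even and linear parts \cite{ongie,lyu}, and Hermite constructions for memorization \cite{bubeck}. Our use of the random lengths is in the spirit of smoothed analysis \cite{spielman}. We know of no earlier proof, for this model, that adversarial training harms a nonlinear classifier or that the harm persists for $n\gg d$.

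\section{Future work}

In the model of \cite{chy}, the protection that comes with $n>2(d-1)$ is a property of linear classifiers, and it does not carry over to networks that can memorize noise. The main quantitative question left open is the true exponent in the third statement of Theorem~\ref{thm:large}, and whether $1/4$ can be replaced by $1/2$. It would also be useful to know whether the harm at large $n/d$ occurs for deeper networks, and along gradient descent from a random initialization.

\appendix

\section{Statements for small sample sizes}\label{app:small}

We use Gaussian concentration in the following form. An $L$-Lipschitz function of a $\mathcal N(0,\sigma^2I)$ vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2L^2)}$.

Let $\mathcal C$ be the convex cone generated by $v_1,\dots,v_n$. The proof of Theorem~\ref{thm:small} rests on one lemma, proved in Section~\ref{sec:coneproof}.

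\begin{lemma}\label{lem:cone}
Every local minimizer of \eqref{eq:obj} and every iterate of \eqref{eq:sgd} has $\sign(c_j)u_j\in\mathcal C$ for all $j$ with $c_j\neq0$. Consequently, $f$ is non-decreasing in $x_1$, and $\mathcal M_i(f)=y_if(x_i')$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:small}}

\paragraph{Proof of 1.}
Let $\hat w$ be a unit vector attaining $\gamma$. Put $a=(\mu\nu/\gamma)\hat w$ and $h=(-\nu,a)$. Then $\ip h{v_i}\ge-\nu\mu+\mu\nu=0$ for all $i$. By Lemma~\ref{lem:cone}, $\sign(c_j)\ip{u_j}h\ge0$ for all $j$, so $f(x+h)\ge f(x)$ for every $x$. Writing $f_0=f(0,\cdot)$, we obtain
\[
f(\nu,\xt)\le f_0(\xt+a),\qquad f(-\nu,\xt)\ge f_0(\xt-a).
\]
The attacker can always move a test point to $(y\nu,\xt)$. Hence
\[
\Err(f)\ge\tfrac12\Prob\big(f_0(\xt+a)<0\big)+\tfrac12\Prob\big(f_0(\xt-a)\ge0\big).
\]
The right side is the mean error of a test between $\mathcal N(a,\sigma^2I)$ and $\mathcal N(-a,\sigma^2I)$. By the Neyman--Pearson lemma, it is at least $\Phi(-\|a\|/\sigma)$, which is \eqref{eq:barrier}. The equality case is Proposition~\ref{prop:lq} with $q=2$.

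\paragraph{Proof of 2.}
Let $I_\pm=\{i:y_i=\pm1\}$. The $z_i$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors, independent of the labels. By Hoeffding's inequality, $|I_\pm|\ge n/4$ with probability at least $1-2e^{-n/8}$. A $k\times p$ standard Gaussian matrix has norm at most $2\sqrt k+\sqrt p$ with probability at least $1-2e^{-k/2}$ \cite[Corollary 5.35]{vershynin}. So, with probability at least $1-6e^{-n/8}$,
\begin{equation}\label{eq:R}
|I_\pm|\ge\frac n4,\qquad\frac1{|I_\pm|}\sum_{i\in I_\pm}\ip w{z_i}^2\le R^2\|w\|^2\quad\text{for all }w .
\end{equation}

Absorb the output weights into the hidden weights and write
\begin{equation}\label{eq:form}
f(x)=\sum_{j\in J_+}\ip{u_j}x_+-\sum_{j\in J_-}\ip{u_j}{-x}_+,\qquad u_j=(a_j,w_j).
\end{equation}
Lemma~\ref{lem:cone} gives $a_j\ge0$. Optimality and the margin constraints give
\begin{equation}\label{eq:cons}
\sum_j\|u_j\|\le\frac2\mu,\qquad 1\le\sum_{j\in J_\pm}\ip{u_j}{v_i}_+\quad\text{for }i\in I_\pm .
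\end{equation}
Let $A_\pm=\sum_{J_\pm}a_j$ and $B_\pm=\sum_{J_\pm}\|w_j\|$, and put $A=A_++A_-$ and $B=B_++B_-$. Averaging the constraints over $I_\pm$ and using \eqref{eq:R} yields $1\le\mu A_\pm+RB_\pm$. The triangle inequality in the plane gives $\mu^2(A^2+B^2)\le4$.

In particular $RB\le2R/\mu<2$, so $\mu A\ge2-RB>0$ and $(2-RB)^2+\mu^2B^2\le4$. It follows that $B\le4R/\mu^2$. Since $\mu\ge3R$, we get $RB\le4/9$ and therefore $A_\pm\ge1/(2\mu)$.

By monotonicity, the worst test perturbation is $(y\nu,\xt)$. From \eqref{eq:form},
\[
yf(y\nu,\xt)\ge\frac\nu{2\mu}-\sum_j|\ip{w_j}\xt| .
\]
The sum is $B$-Lipschitz in $\xt$, and its mean is at most $\sigma B$. Gaussian concentration and $B\le4R/\mu^2$ give the claim. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}\label{sec:coneproof}

Vectors in $\mathcal C$ have a non-negative first coordinate, so the second assertion follows from the first. For \eqref{eq:sgd}, each step multiplies $\sign(c_j)u_j$ by a non-negative number and adds an element of $\mathcal C$. The claim follows by induction.

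Now take a local minimizer, fix $j$ with $c_j\ne0$, and put $u=\sign(c_j)u_j$. For a closed convex cone $\mathcal D$, write $u=\Pi_{\mathcal D}u+e$, where $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$. Then $e\perp\Pi_{\mathcal D}u$, and $\ip ev\le0$ for all $v\in\mathcal D$. Replace $u$ by $u-\tau e$, with $\tau\in(0,1]$. This has two effects.
\begin{itemize}
\item The penalty falls by $\lambda_{\rm wd}(2\tau-\tau^2)\|e\|^2$.
\item If $y_ix'\in\mathcal D$, then $\ip u{y_ix'}$ does not decrease. Neither does $y_if(x')$, because $t\mapsto s\phi(st+b_j)$ is non-decreasing for $s=y_i\sign(c_j)$.
\end{itemize}

First let $\mathcal D$ be generated by all $y_ix'$ with $x'\in T(x_i;\etr)$, that is, by the vectors $(\mu,z_i)$ and $(r-\mu,z_i)$. No robust margin decreases, so local minimality forces $e=0$. Hence every $\sign(c_j)u_j$ has a non-negative first coordinate.

Next let $\mathcal D=\mathcal C$. The vector $u-\tau e=(1-\tau)u+\tau\Pi_{\mathcal C}u$ also has a non-negative first coordinate. So the network is non-decreasing in $x_1$ both before and after the change, and in both cases its robust margins are $y_if(x_i')$. These do not decrease, since $y_ix_i'=v_i\in\mathcal C$. Again $e=0$, which means $u\in\mathcal C$. \qed

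\section{Statements for arbitrary sample sizes}\label{app:large}

Dividing the inputs by $\sigma$, we assume $\sigma=1$. Put $M=nd$ and $\rho=\max_i\|\xt_i\|$. We introduce two memorization costs and state two lemmas about them before proving Theorem~\ref{thm:large}.

Let $V$ be the infimum of the cost of a finite ReLU network $f_0$ on $\R^p$, without biases, such that $y_if_0(\xt_i)\ge1$ for all $i$. Such a network can be reduced to $n$ neurons without changing its training outputs or increasing its cost. Indeed, rescaling its neurons optimally is a linear program with $n$ equality constraints, and a basic solution has at most $n$ non-zero entries. A network that ignores $x_1$ is unaffected by the attack. Therefore
\begin{equation}\label{eq:costV}
\text{every robust max-margin network of width $m\ge n$ has cost at most $V$.}
\end{equation}

An \emph{even network} is a finite sum $g(\xt)=\frac12\sum_jc_j|\ip{w_j}\xt|$ with unit vectors $w_j$. Its cost is $\sum_j|c_j|$. For any $\varsigma_j\in[-1,1]$,
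\begin{equation}\label{eq:free}
g(\xt)+\frac12\sum_j\varsigma_jc_j\ip{w_j}\xt=\sum_jc_j\Big(\frac{1+\varsigma_j}2\ip{w_j}\xt_++\frac{1-\varsigma_j}2\ip{w_j}{-\xt}_+\Big)
\end{equation}
is a ReLU network of the same cost.

For $b\in\R^n$, let $E(b)$ be the least cost of an even network with $y_ig(\xt_i)\ge b_i$ for all $i$. Put $E=E(\mathbf 1)$, so that $V\le E$. The vectors $(y_ig(\xt_i))_i$ with $g$ of cost at most one form a set $\mathcal K$. It is the convex hull of a symmetric compact set, so it is compact, and the minimum defining $E(b)$ is attained whenever the constraints are feasible.

\begin{lemma}\label{lem:cost}
\leavevmode
\begin{enumerate}
\item Almost surely, even networks can take arbitrary values at $\xt_1,\dots,\xt_n$. With probability at least $1-\delta/4$, we have $E\le C_\delta n^3$ and $\rho\le C_\delta M^{1/2}$.
\item If $n\ge2$ and $d\ge C\log n$, then $E\le C\sqrt n\log^{3/2}n$ with probability at least $1-1/n$.
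\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gap}
For $n\ge n_0(\delta)$ and $d\ge3$, with probability at least $1-\delta$, the bounds of Lemma~\ref{lem:cost}.1 hold and
\[
V\le(1-\Gamma)E,\qquad\Gamma=c_\delta M^{-32}.
\]
\end{lemma}

Here $c_\delta,C_\delta>0$ depend only on $\delta$, and $C$ is absolute. Their values may change from line to line.

\subsection{Proof of Theorem~\ref{thm:large}}

\paragraph{Proof of 1.}
We work on the event \eqref{eq:R}, where now $R\le2.1$ and $|I_\pm|\ge100p$. Fix a class $S\in\{I_+,I_-\}$ and let $k=|S|$. We first find a probability vector $q$ on $S$ with $\sum_Sq_iz_i=0$ and $q_i\le3/k$.

Conditionally on the labels, consider
\[
Y=\sup_{\|w\|=1}\Big(k\sqrt{2/\pi}-\sum_S|\ip w{z_i}|\Big)+2\Big\|\sum_Sz_i\Big\| .
\]
By symmetrization and contraction, $\EE Y\le4\sqrt{kp}\le0.4k$. Also, $Y$ is $3\sqrt k$-Lipschitz in $(z_i)_{i\in S}$. Hence $Y\le k\sqrt{2/\pi}$ with probability at least $1-e^{-k/120}$. On this event,
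\[
\sum_S|\ip w{z_i}|+2\sum_S\ip w{z_i}\ge0\quad\text{for all }w .
\]
The left side is the support function of $\{\sum_Sh_iz_i:h\in[1,3]^S\}$, so this convex set contains $0$. Normalizing the corresponding $h$ gives $q$. The total failure probability, over both classes, is at most $6e^{-n/8}+2e^{-n/480}$.

For $u=(a,w)$, Cauchy--Schwarz and \eqref{eq:R} give
\[
\sum_Sq_i\ip u{v_i}_+=\frac12\Big(\mu a+\sum_Sq_i|\mu a+\ip w{z_i}|\Big)\le\frac12\Big(\mu a+\sqrt{\mu^2a^2+3R^2\|w\|^2}\Big)\le\mu\|u\| .
\]
The last inequality is strict if $w\ne0$, because $3R^2<16\le\mu^2$. Average the constraints in \eqref{eq:cons} with these weights, for both classes. We get $2\le\mu\sum_j\|u_j\|\le2$, so every $w_j$ vanishes. Thus $f$ is a positively homogeneous function of $x_1$ alone, with $f(\mu e_1)\ge1$ and $f(-\mu e_1)\le-1$. Its robust error is zero.

\paragraph{Proof of 2.}
Write $f=\sum_js_j\ip{u_j}x_+$ with $s_j=\pm1$ and $u_j=(a_j,w_j)$. Put $A=\sum_j|a_j|$, $B=\sum_j\|w_j\|$ and $f_0=f(0,\cdot)$. By \eqref{eq:costV} and the constraints at the points $x_i'$,
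\begin{equation}\label{eq:AB}
A^2+B^2\le V^2,\qquad y_if_0(\xt_i)\ge1-\mu A .
\end{equation}
Suppose $\Err(f)=0$. By continuity, $f(\nu,\xt)\ge0\ge f(-\nu,\xt)$ for all $\xt$. Replace $\xt$ by $L\xt$, divide by $L$ and let $L\to\infty$. This gives $f_0\equiv0$. Then \eqref{eq:AB} implies $1\le\mu A\le\mu E$. For small enough $c$, this contradicts Lemma~\ref{lem:cost}.2.

\paragraph{Proof of 3.}
We keep this notation and work on the event of Lemma~\ref{lem:gap}. The hypothesis gives
\[
\mu^2E^2\le C_\delta M^{-34},\qquad\mu\nu E^2\le C_\delta M^{-34}.
\]
In particular, $\mu A\le\mu E<1$ if $n_0$ is large enough.

\emph{The signal weight is small.} By \eqref{eq:AB}, the network $f_0/(1-\mu A)$ is feasible for $V$, so $B\ge(1-\mu A)V$. Hence $A^2\le V^2-B^2\le2\mu AV^2$, and
\begin{equation}\label{eq:Asmall}
A\le2\mu E^2 .
\end{equation}

\emph{The linear part contains noise.} Let $\theta=\sum_js_ju_j=(\theta_1,\tilde\theta)$. Then $f(x)-f(-x)=\ip\theta x$ and $|\theta_1|\le A$. Moreover, $f_0=g+\frac12\ip{\tilde\theta}\cdot$, where $g$ is an even network of cost $B$. By \eqref{eq:AB}, $y_ig(\xt_i)\ge1-\mu A-\rho\|\tilde\theta\|/2$ for all $i$. Therefore
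\[
\big(1-\mu A-\rho\|\tilde\theta\|/2\big)E\le B\le V\le(1-\Gamma)E .
\]
By \eqref{eq:Asmall}, $\mu A\le C_\delta M^{-34}\le\Gamma/2$ for large $n_0$. It follows that $\|\tilde\theta\|\ge\Gamma/\rho\ge c_\delta M^{-32.5}$, and hence
\[
\frac{\nu|\theta_1|}{\|\tilde\theta\|}\le C_\delta M^{-1.5}\le\delta
\]
for large $n_0$.

\emph{The error is large.} Let $x=(\nu,\xt)$ with fresh noise $\xt$. Then $x$ has the law of an attacked positive point, and $-x$ has the law of an attacked negative point. If both are classified correctly, then $\ip\theta x=f(x)-f(-x)>0$. Consequently,
\[
\Err(f)\ge\tfrac12\Prob(\ip\theta x\le0)=\tfrac12\Phi\big(-\nu\theta_1/\|\tilde\theta\|\big)\ge\tfrac14-\delta .\qed
\]

\subsection{Proof of Lemma~\ref{lem:cost}}

\paragraph{Proof of 1.}
Write the first two coordinates of $\xt$ as $\varrho(\cos\vartheta,\sin\vartheta)$. For $\beta\in(0,\pi/2)$, the function
\[
g_i(\xt)=\frac{\varrho}{2\varrho_i\sin\beta}\Big(|\sin(\vartheta-\vartheta_i+\beta)|+|\sin(\vartheta-\vartheta_i-\beta)|-2\cos\beta\,|\sin(\vartheta-\vartheta_i)|\Big)
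\]
is an even network of cost at most $4/(\varrho_i\sin\beta)$. It equals $1$ at $\xt_i$. It vanishes when $\vartheta$ is at distance at least $\beta$ from $\vartheta_i$ modulo $\pi$. The angles $\vartheta_i$ are almost surely distinct modulo $\pi$, which proves the first assertion.

Take $\beta=\delta/(4n^2)$. By a union bound, the angles are $\beta$-separated except with probability $n^2\beta/\pi\le\delta/12$. We have $\EE\varrho_i^{-1}=\sqrt{\pi/2}$ and $\EE\|\xt_i\|^2=p$. By Markov's inequality, each of the bounds $\sum_i\varrho_i^{-1}\le C_\delta n$ and $\rho^2\le C_\delta M$ fails with probability at most $\delta/12$. The network $\sum_iy_ig_i$ then shows $E\le C_\delta n^3$.

\paragraph{Proof of 2.}
Let $\omega_i=\xt_i/\|\xt_i\|$. With probability at least $1-n^2e^{-p/8}-ne^{-p/16}\ge1-1/n$, we have $|\ip{\omega_i}{\omega_k}|\le1/2$ for all $i\ne k$, and $\|\xt_i\|^2\ge p/2$ for all $i$. Let $l$ be the smallest even integer with $2^l\ge2n$. The matrix $K_{ik}=\ip{\omega_i}{\omega_k}^l$ satisfies $K\succeq\frac12I$ by diagonal dominance.

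Let $\mathrm{He}_l$ be the Hermite polynomial of degree $l$, normalized to have unit Gaussian norm. The corresponding coefficient $\hat c_l$ of $s\mapsto|s|$ satisfies
\[
\hat c_l^{\,2}=\frac2\pi\binom{l-2}{l/2-1}\frac{2^{2-l}}{l(l-1)}\ge\frac2{\pi l^3}.
\]
For $\mathsf g\sim\mathcal N(0,I_p)$, define
\[
\zeta=\hat c_l^{-1}K^{-1}\big(y_i/\|\xt_i\|\big)_i,\qquad W=\sum_k\zeta_k\mathrm{He}_l(\ip{\mathsf g}{\omega_k}).
\]
Then $\EE\big[W|\ip{\mathsf g}{\xt_i}|\big]=\|\xt_i\|\hat c_l(K\zeta)_i=y_i$, and $\EE W^2=\zeta^\top K\zeta\le4n/(p\hat c_l^{\,2})$. So a mixture of even neurons fits the labels at cost $2\EE\big[|W|\|\mathsf g\|\big]\le4\sqrt n/|\hat c_l|$. Since $\mathcal K$ is compact and convex, a finite even network does as well. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $H=C_\delta M^{7/2}\ge1$ be the deterministic bound on $E\rho$ from Lemma~\ref{lem:cost}.1. Define
\[
k=\lceil16/\delta^2\rceil,\qquad\xi=\frac1{8nH^3},\qquad t=\frac{\delta\xi}{8n^2H^2\sqrt p}.
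\]
The event of Lemma~\ref{lem:cost}.1 and the events of Steps 2, 3 and 4 below each fail with probability at most $\delta/4$.

\paragraph{Step 1: duality.}
By Lemma~\ref{lem:cost}.1, $\mathcal K$ is the unit ball of a norm on $\R^n$. Convex duality gives
\[
E(b)=\max\big\{\ip\lambda b:\ \lambda\ge0,\ |\psi_\lambda(w)|\le\|w\|\text{ for all }w\big\},\qquad\psi_\lambda(w)=\frac12\sum_i\lambda_iy_i|\ip w{\xt_i}| .
\]
Fix an optimal network $g^\star=\frac12\sum_jc_j|\ip{w_j}\cdot|$, with all $c_j\ne0$, and an optimal $\lambda$, both for $b=\mathbf1$. The problem depends only on the labels and on the unordered pairs $\{\pm\xt_i\}$. We choose $(g^\star,\lambda)$ as a measurable function of these. The chain
\[
E=\sum_i\lambda_i\le\sum_i\lambda_iy_ig^\star(\xt_i)=\sum_jc_j\psi_\lambda(w_j)\le\sum_j|c_j|=E
\]
shows that $\psi_\lambda(w_j)=\sign(c_j)$ for all $j$. Let $\bar\lambda=\lambda/E$, which is a probability vector.

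\paragraph{Step 2: the even cost is smooth.}
For $h\in\R^n$, let $F(h)=\log E(e^{h_1},\dots,e^{h_n})$. By the dual formula, $F$ is a maximum of log-sum-exp functions. It is therefore convex, and it is non-decreasing and $1$-Lipschitz in each coordinate. By Jensen's inequality, the convex function
\[
\mathcal B(h)=F(h)-F(0)-\ip{\bar\lambda}h
\]
is non-negative.

Fix $i$ and $s>0$, and condition on everything except $\tau=\log\|\xt_i\|$. By homogeneity, $F(ae_i)=\chi(a-\tau)$ for all $a\in\R$, where $\chi$ is convex, has slopes in $[0,1]$, and does not depend on $\tau$. Hence
\[
\int_\R\big(\chi(u+s)+\chi(u-s)-2\chi(u)\big)\,du=s^2\big(\chi'(\infty)-\chi'(-\infty)\big)\le s^2 .
\]
The length of a Gaussian vector is independent of its direction. The density of $\tau$ has maximum $2(p/2)^{p/2}e^{-p/2}/(p/2-1)!$, which is at most $\sqrt p$ by Stirling's bound. Thus $\EE[\mathcal B(se_i)+\mathcal B(-se_i)]\le s^2\sqrt p$.

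If $\|h\|_\infty\le s/n$, then convexity and non-negativity give
\[
\mathcal B(h)\le\frac1n\sum_i\mathcal B(nh_ie_i)\le\frac1n\sum_i\big(\mathcal B(se_i)+\mathcal B(-se_i)\big).
\]
Take $s=ntH$ and apply Markov's inequality. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:smooth}
\mathcal B(h)\le\frac{4n^2t^2H^2\sqrt p}\delta=\frac{t\xi}2\qquad\text{for all }\|h\|_\infty\le tH .
\end{equation}

\paragraph{Step 3: the dual solution has many large entries.}
Put $L=2^{k+1}$. Call the sample \emph{compressible} if $y_ig(\xt_i)>0$ for all $i$, for some even network $g$ with at most $L$ neurons that all lie in the span of $k$ of the $\xt_i$.

We first bound the probability of this event. Fix the $\xt_i$ and one of the at most $n^k$ spans. By Sauer's lemma, the $L$ neurons have at most $(n+1)^{Lk}$ joint sign patterns on the sample. Given a pattern, the outputs are linear in at most $Lk$ parameters, so they realize at most $(n+1)^{Lk}$ labelings. The labels are uniform and independent of the $\xt_i$. Hence the sample is compressible with probability at most $2^{-n}(n+1)^{(2L+1)k}$. This is at most $\delta/4$ for $n\ge n_0(\delta)$.

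We claim that if $E\rho\le H$ and the sample is not compressible, then at least $k$ indices have $\bar\lambda_i\ge\xi$. Otherwise, choose a set $S$ of $k$ indices containing all those with $\bar\lambda_i\ge\xi$. Let $\psi_S$ be the part of $\psi_\lambda$ indexed by $S$, and put $\zeta=n\xi H/2=1/(16H^2)$. Then $|\psi_\lambda(w)-\psi_S(w)|\le\zeta\|w\|$, and so
\[
|\psi_S(w)|\le(1+\zeta)\|w\|\ \text{ for all }w,\qquad\sign(c_j)\psi_S(w_j)\ge1-\zeta\ \text{ for all }j .
\]

Group the neurons by the sign of $c_j$ and by the signs of $\ip{w_j}{\xt_i}$ for $i\in S$, counting zero as positive. There are at most $L$ groups. Let $\Pi$ be the orthogonal projection onto the span of $\{\xt_i\}_{i\in S}$. If $w$ and $w'$ are in the same group, possibly with $w=w'$, then $\psi_S(\Pi w+\Pi w')=\psi_S(w)+\psi_S(w')$. Hence
\[
\|\Pi w+\Pi w'\|\ge\frac{2(1-\zeta)}{1+\zeta}\ge2(1-2\zeta).
\]
Expanding the square gives $\ip w{\Pi w'}=\ip{\Pi w}{\Pi w'}\ge1-8\zeta$, and therefore $\|w-\Pi w'\|\le4\sqrt\zeta$.

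Choose a representative $w'$ in each group, and replace every neuron of the group by $\Pi w'$. Each training output changes by at most $2E\rho\sqrt\zeta\le1/2$. The new network has at most $L$ neurons, all in the span, and its margins are at least $1/2$. So the sample is compressible, a contradiction.

\paragraph{Step 4: the random signs.}
We use Kleitman's form of the Littlewood--Offord lemma \cite{kleitman}, \cite[Section 4]{bollobas}. If $k$ vectors in a normed space all have norm at least $\xi$, then an open ball of radius $\xi$ contains at most $\binom k{\lfloor k/2\rfloor}\le2^k/\sqrt k$ of their $2^k$ signed sums. The same holds for a seminorm, by passing to the quotient.

Define
\[
\|v\|_\star=\frac12\sum_j|c_j||\ip{w_j}v|,\qquad\Delta=\Big\|\sum_i\bar\lambda_iy_i\xt_i\Big\|_\star .
\]
Note that $\|\xt_i\|_\star\ge|g^\star(\xt_i)|\ge1$. Condition on the labels and on the pairs $\{\pm\xt_i\}$. This fixes $\bar\lambda$ and the seminorm, and leaves the signs of the $\xt_i$ independent and uniform. If $k$ indices have $\bar\lambda_i\ge\xi$, condition also on the other signs and apply the lemma to these $k$ vectors $\bar\lambda_iy_i\xt_i$. It gives $\Delta\ge\xi$, except with probability $1/\sqrt k\le\delta/4$.

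\paragraph{Step 5: a cheaper network.}
Work on the intersection of the four events. Choose signs $\varsigma_j$ such that $g_{\rm lin}=\frac12\sum_j\varsigma_jc_j\ip{w_j}\cdot$ satisfies $\sum_i\bar\lambda_iy_ig_{\rm lin}(\xt_i)=\Delta$. Put $h_i=y_ig_{\rm lin}(\xt_i)$. Then $\|h\|_\infty\le H$ and $\ip{\bar\lambda}h\ge\xi$. By \eqref{eq:smooth},
\[
F(-th)-F(0)\le-t\xi+t\xi/2=-t\xi/2 .
\]
So there is an even network $g'$ of cost at most $e^{-t\xi/2}E$ with $y_ig'(\xt_i)\ge e^{-th_i}\ge1-th_i$.

By \eqref{eq:free}, $g^\star+g_{\rm lin}$ is a ReLU network of cost $E$, and its margins are at least $1+h_i$. The combination
\[
\frac{g'+t(g^\star+g_{\rm lin})}{1+t}
\]
therefore has all margins at least $1$. Since $t,\xi\le1$, this proves
\[
V\le\frac{e^{-t\xi/2}+t}{1+t}\,E\le\Big(1-\frac{t\xi}8\Big)E .
\]
Finally, $t\xi/8=\delta/(4096\,n^4H^8\sqrt p)\ge c_\delta M^{-32}$. \qed

\section{Statements for linear models}\label{app:linear}

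A linear classifier $\theta=(a,w)$ with $a\ge0$ has robust margins $\mu a+\ip w{z_i}$. For $w\ne0$, its robust error is
\begin{equation}\label{eq:linerr}
\Err(\theta)=\Phi\big(-\nu a/(\sigma\|w\|)\big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lq}}

Replacing $a<0$ by $-a$ increases every robust margin, so a maximizer has $a\ge0$. Among vectors with $\|w\|_q=s$, the largest minimum margin is $\mu a+\gamma_qs$, attained at $w=s\hat w_q$. Here $\gamma_q>0$, and $\hat w_q$ is unique for $1<q<\infty$ by strict convexity. It remains to maximize $\mu a+\gamma_qs$ subject to $a^q+s^q\le1$.

For $q>1$, the equality case of H\"older's inequality gives $a/s=(\mu/\gamma_q)^{1/(q-1)}$, and \eqref{eq:linerr} gives the formula. For $q=1$, the optimum is $(a,s)=(1,0)$ if $\mu>\gamma_1$ and $(0,1)$ if $\mu<\gamma_1$. The errors are $0$ and $1/2$.

The bound $\gamma_1\ge\gamma/\sqrt p$ follows from $\|w\|_1\le\sqrt p\|w\|$. Bounding the minimum margin by the mean gives $\gamma_1\le\|\frac1n\sum_iz_i\|_\infty$. A Gaussian union bound completes the proof. \qed

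\subsection{Proof of Theorem~\ref{thm:linear}}

Write $\theta_t=(a_t,w_t)$. As in Lemma~\ref{lem:cone}, $a_t\ge0$ and
\[
\theta_{t+1}=\theta_t+\frac\eta n\sum_i\alpha_{t,i}v_i,\qquad\alpha_{t,i}=\frac1{1+e^{\ip{\theta_t}{v_i}}}.
\]
This is ordinary logistic regression on the vectors $v_i$, which are separated by $e_1$. We use \cite[Lemma 1 and Theorem 3]{soudry}. For separable data and $\eta<8n/\|\sum_iv_iv_i^\top\|$, all margins $\ip{\theta_t}{v_i}$ tend to infinity, and $\theta_t/\|\theta_t\|$ tends to the max-$\ell_2$-margin direction. Our step size qualifies, because $\|v_i\|\le\|x_i\|$.

\paragraph{Proof of 1.}
Combine this convergence with \eqref{eq:linerr} and Proposition~\ref{prop:lq} for $q=2$.

\paragraph{Proof of 2.}
Almost surely, the $z_i$ are in general linear position. Suppose some $w\ne0$ had $\ip w{z_i}\ge0$ for all $i$. The at most $p-1$ vectors $z_i$ orthogonal to $w$ would be linearly independent, so a small change of $w$ would give $\gamma>0$. Hence $\min_i\ip w{z_i}<0$ for every $w\ne0$. It follows that
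\[
G(w)=\log\frac1n\sum_ie^{-\ip w{z_i}}
\]
is coercive and strictly convex. Its minimizer $w^\star$ is non-zero, since $\nabla G(0)=-\frac1n\sum_iz_i\ne0$ almost surely. The gradient and Hessian of $G$ are bounded.

Put $b_t=\mu a_t$ and $\tau_t=\frac\eta n\sum_i\alpha_{t,i}$. All margins diverge, so $\tau_t\to0$ and $\alpha_{t,i}=(1+o(1))e^{-b_t-\ip{w_t}{z_i}}$. Therefore
\[
b_{t+1}=b_t+\mu^2\tau_t,\qquad w_{t+1}=w_t-\tau_t\big(\nabla G(w_t)+o(1)\big).
\]
Moreover, $b_t\ge\min_i\ip{\theta_t}{v_i}\to\infty$, so $\sum_t\tau_t=\infty$. Taylor's formula gives
\[
G(w_{t+1})\le G(w_t)-\tau_t\big(\|\nabla G(w_t)\|^2-o(1)\big).
\]

Fix $\zeta>0$. By convexity and coercivity, $\|\nabla G\|$ is bounded below by a positive constant outside the set $\{G\le G(w^\star)+\zeta\}$. For large $t$, a step taken outside this set therefore lowers $G$ by at least a constant times $\tau_t$. Any step raises $G$ by at most $o(1)$. Since $\sum_t\tau_t=\infty$, we get $\limsup_tG(w_t)\le G(w^\star)+\zeta$. As $\zeta$ is arbitrary, $w_t\to w^\star$.

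Consequently, $\tau_t=(1+o(1))\eta e^{G(w^\star)-b_t}$, and so $e^{b_{t+1}}-e^{b_t}\to\eta\mu^2e^{G(w^\star)}$. This yields $b_t=\log t+O(1)$. Substituting $a_t=b_t/\mu$ into \eqref{eq:linerr} proves the formula. Neither $\gamma$ nor $w^\star$ depends on $\etr$, so the comparison between budgets follows. \qed

\end{document}
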